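# No Mode Collapse at Local Minima: The Wasserstein GAN Landscape for Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative adversarial networks (GANs) often miss modes of a mixture, and likelihood methods are usually regarded as the safer choice for such data. We show that for well-separated data the landscape of the quadratic Wasserstein GAN supports the opposite ranking. Let the data have $k$ equally likely modes, and let the generator have $k$ branches with trainable biases. Modes and branches may be arbitrary smooth images of Gaussian vectors, of Sobolev size at most $\rho$. We prove that every local minimum has Wasserstein error $O(k^2\rho)$, in every dimension and for every arrangement of the modes. A second bound covers unknown, unequal weights. For well-separated uniform Gaussian mixtures with unknown and unequal covariances in a prescribed range, every local minimum is exactly the true mixture. Under a stronger separation, perturbed gradient descent against an optimal discriminator reaches that mixture at a linear rate from every feasible starting point. The likelihood, by contrast, has bad local maxima at arbitrarily large separation once $k\ge3$. Finally, without any separation or any constraint on the fitted covariances, no barrier in the Gaussian landscape is higher than $2\rho$.

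## 1 Introduction

A generative adversarial network [2] fits a distribution by playing a generator against a discriminator. When the discriminator is optimal, the generator minimizes a divergence from the data, and in Wasserstein GANs [3, 4] this divergence is an optimal transport cost. The best-known failure of the method is *mode collapse*, in which the generator merges some modes of the data or gives them the wrong mass. It occurs even on Gaussian mixture models (GMMs).

Farnia, Wang, Das and Jadbabaie [1] asked whether this failure is inherent in adversarial training or comes from the design of the players. They paired the quadratic Wasserstein GAN (W2GAN) with a generator that picks one of $k$ affine maps at random, and derived a tractable surrogate game. For two symmetric Gaussians with a common covariance, they showed that the truth is the only stationary point among generators that are already separated along a given direction.

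With three or more components there is a new difficulty, because the fitted components must be allocated among the modes. The likelihood fails at this task. Jin et al. [8] showed that it has arbitrarily bad local maxima for equally weighted, well-separated spherical Gaussians, and that randomly initialized expectation-maximization (EM) can fail with probability $1-e^{-\Omega(k)}$.

We show that the W2GAN objective solves the allocation problem for every $k$. This is elementary when all modes and branches are point masses. It does not extend by continuity, since an arbitrarily small perturbation of the branches can create a fully collapsed strict local minimum (Proposition 1). Our main tool is a second-order inequality which shows that *smooth* modes and branches cannot do so. It needs no regularity of the optimal transport map. Our contributions are:

- A dimension-free error bound at all local minima of the W2GAN problem, for smooth nonlinear generators and non-Gaussian modes (Theorem 1).
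- Absence of spurious local minima for separated $k$-component GMMs with unknown, unequal covariances, without over-parameterization (Theorem 2).
- Global linear convergence of perturbed gradient descent against an optimal discriminator (Theorem 3).
- A bound on barrier heights for the unconstrained Gaussian generator that does not depend on $k$, the dimension or the separation (Theorem 4).

## 2 Related Work

**Theory of GANs:** Feizi et al. [4] analyze the W2GAN for a single Gaussian. Li et al. [5] prove convergence with an optimal discriminator for two univariate Gaussians, and [1] treats two symmetric Gaussians in any dimension. Bai et al. [6] construct discriminators for $k$-component GMMs with approximation and generalization guarantees. No et al. [7] exclude spurious stationary points for infinitely wide generators. To our knowledge, spurious local minima of the W2GAN had not been excluded for exactly parameterized multivariate mixtures with $k\ge3$.

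**Optimal Transport for Learning GMMs:** Kolouri et al. [15] observe empirically that a sliced Wasserstein loss is less sensitive to initialization than the likelihood. Mérigot et al. [16] study Wasserstein fitting by uniform point clouds. Closest to our work is the entropic loss of Mena et al. [13], which transports component labels to the data at a log-likelihood cost. Mena [14] shows that it excludes certain many-fit-one stationary points of the likelihood. The idea that a marginal constraint prevents misallocation comes from these papers. The W2GAN loss transports the entire generated distribution and requires no densities, and our bounds apply to all of its local minima.

**Theory of Learning GMMs:** The bad local optima of the likelihood are described in [8, 9]. Zhou et al. [10] prove global convergence of gradient EM for separated mixtures with identity covariances, using $\Omega(k\log k)$ fitted components; see [11] on the separation that this requires. Univariate EM with free weights is treated in [12]. Specialized clustering algorithms [26] need much less separation than we assume. Our subject is the behavior of a general-purpose training objective.

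**Techniques:** Bounding the curvature of the Kantorovich functional through a variance inequality is an idea of Delalande and Mérigot [17]. We obtain such a bound in latent space, from Gaussian integration by parts and an $L^1$ Poincaré inequality. We also use Gigli's stability argument [18], the isolation argument of Mulmuley, Vazirani and Vazirani [19], and the dimension counting of Beck and Fiala [21]. The perturbation in the proof of Theorem 4 is one infinitesimal step of Eldan's stochastic localization [20].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random vector $U$. Matrix norms carry a subscript. The letters $c,C$ denote positive absolute constants.

### 3.1 Mixture Models and Mixture Generators

The data $X$ and the generator output $G$ take values in $\mathbb R^d$ and have the form
$$X=\nu_J+h_J(Z'),\qquad G=\mu_I+g_I(Z).\tag{1}$$
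The label $J\in\{1,\dots,k\}$, with $k\ge2$, has arbitrary positive weights, and $I$ is uniform on $\{1,\dots,N\}$. The vectors $Z,Z'$ are standard Gaussian, of any dimensions, and independent of their respective labels. The maps $g_i,h_j$ have mean zero.

We call the model *balanced* if $N=k$ and $J$ is uniform. The smallest and largest distances $|\nu_j-\nu_{j'}|$ over $j\ne j'$ are denoted $\Delta$ and $\bar\Delta$. For an array $\delta=(\delta_1,\dots,\delta_N)$ of vectors we put $\|\delta\|=\|\delta_I\|$.

The *spread* of a map $g$ in the Gaussian Sobolev space $H^2$ is
$$s(g)=\big(\mathbb E\|\nabla g(Z)\|_F^2+\mathbb E\|\nabla^2g(Z)\|_F^2\big)^{1/2}.$$
It is finite for every network with $\tanh$ activations, for example. The choice $g_i(z)=\Lambda_iz$ gives the generator of [1], and then $s(g_i)=\|\Lambda_i\|_F$. Let $L=\sum_\ell(z_\ell\partial_\ell-\partial_\ell^2)$ be the Ornstein–Uhlenbeck operator. For mean-zero $g$, the Hermite expansion gives
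$$\|g(Z)\|\le\big(\mathbb E\|\nabla g(Z)\|_F^2\big)^{1/2}\le s(g)=\|Lg(Z)\|.\tag{2}$$

### 3.2 The W2GAN Objective

Let $W$ be the 2-Wasserstein distance between the laws of $G$ and $X$. By Kantorovich duality [22],
$$\tfrac12W^2=\max_D\ \mathbb E[D(X)]-\mathbb E[D^c(G)],\qquad D^c(x)=\sup_{x'}\Big\{D(x')-\tfrac12|x-x'|^2\Big\}.\tag{3}$$
The W2GAN minimizes (3) over the generator.

By a *coupling* we mean a joint law of $\omega=(I,Z)$ and $\omega'=(J,Z')$ with the prescribed marginals. Every coupling of $G$ and $X$ lifts to one of these, so $W$ is the minimum of $\|G-X\|$ over couplings.

In the balanced case, put $\operatorname{dist}(\mu)=\min_\pi\|\mu-\nu_\pi\|$, where $\pi$ ranges over permutations and $\nu_\pi=(\nu_{\pi(i)})_i$. By Birkhoff's theorem, this is the Wasserstein distance between $\mu_I$ and $\nu_J$.

## 4 Local Minima of the W2GAN Problem for General Mixtures

**Condition 1.** All the maps $g_i$ and $h_j$ have spread at most $\rho$.

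In the balanced case, this condition and the triangle inequality give
$$|W-\operatorname{dist}(\mu)|\le2\rho.\tag{4}$$

Suppose that some branches are shared among several modes. Mass can then circulate among the pairs $(I,J)$ without changing the law of either label. The next lemma says that, at a local minimum, such a circulation cannot move the mean of the data assigned to a branch very far.

**Lemma 1.** *Assume Condition 1, and let $\mu$ be a local minimizer of $W$ with the maps $g_i$ held fixed. Then there is an optimal coupling with $\mathbb E[X\mid I]=\mu_I$ that has the following property. Every $f=f(I,J)$ with $|f|\le1$ and $\mathbb E[f\mid I]=\mathbb E[f\mid J]=0$ satisfies*
$$\big\|\mathbb E[f\,\nu_J\mid I]\big\|\le6\sqrt{\rho(W+\rho)}.$$

*Proof.* See Appendix A.1. ∎

If the generator is collapsed, a suitable $f$ makes the left side grow linearly in $W$, while the right side grows like $\sqrt W$. This leads to our main result.

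**Theorem 1.** *Assume Condition 1, and let $\mu$ be a local minimizer of $W$ with the maps $g_i$ held fixed.*

*(a) In the balanced case, $W\le151\,k^2\rho$.*

*(b) For arbitrary mode weights and any number $N$ of branches, the 1-Wasserstein distance $W_1$ between $G$ and $X$ satisfies*
$$W_1\le14\sqrt{k\rho(\bar\Delta+4\rho)}+\frac{k\bar\Delta}{N}.$$

*Proof.* See Appendix A.2. ∎

The theorem uses optimality only in the biases, so it also applies to local minima over all the weights of a neural generator. It assumes no separation.

When the modes are separated, it excludes mode collapse. By Markov's inequality, the law of the center nearest to $G$ is within total variation $2(W_1+\rho)/\Delta$ of the true mode weights. This bound is small in case (a) when $\Delta\gg k^2\rho$. It is small in case (b) when $\rho$ is small and $N$ is large, although the weights are neither known nor trained.

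Two examples explain the form of the theorem.

**Proposition 1.** *Consider the balanced case.*

*(a) If Condition 1 is weakened to $\|g_i(Z)\|,\|h_j(Z')\|\le\rho$, then already for $k=2$ and $d=1$ there are strict local minimizers with $W/\rho$ arbitrarily large.*

*(b) Under Condition 1, for all large $k$ there are strict local minimizers with $\mu_1=\dots=\mu_k$ and $W\ge c\rho\sqrt{k/\log k}$.*

*Proof.* See Appendix A.3. ∎

Thus Theorem 1(a) needs both some smoothness and a polynomial dependence on $k$.

## 5 Exact Recovery of GMMs with Unknown Covariances

From now on the model is balanced and Gaussian:
$$X\sim\frac1k\sum_{j=1}^k\mathcal N(\nu_j,\Sigma_j^*),\qquad G=\mu_I+\Lambda_IZ,\qquad\Sigma_i=\Lambda_i\Lambda_i^T,$$
with $\Lambda_i\in\mathbb R^{d\times d}$. We write $\theta=(\mu_i,\Lambda_i)_{i\le k}$. The feasible set $\Theta(\sigma,\rho)$ consists of those $\theta$ with $\Sigma_i\succeq\sigma^2\mathrm{Id}$ and $\operatorname{tr}\Sigma_i\le\rho^2$ for all $i$, where $\sigma>0$. The means are unconstrained, and the covariances need not be equal or commute. Put $\kappa=\rho/\sigma$.

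**Condition 2.** The true covariances satisfy $\Sigma_j^*\succeq\sigma^2\mathrm{Id}$ and $\operatorname{tr}\Sigma^*_j\le\rho^2$. For a sufficiently large absolute constant $C$,
$$\Delta\ge C\rho\big(k^{5/2}+\sqrt{\log\kappa}\big).$$

**Theorem 2.** *Under Condition 2, every local minimizer of $W$ on $\Theta(\sigma,\rho)$ has $W=0$. Its means and covariances are the true ones, up to relabeling.*

*Proof.* See Appendix A.4. ∎

Taking $\sigma=1$ and $\rho=\sqrt d$ forces identity covariances, which is the model of [8]. On the same model class and the same widely separated data, the likelihood therefore has bad local optima and the W2GAN has none.

We next consider training. When the $\Lambda_i$ are invertible, the optimal plan is unique and the optimal discriminator satisfies $\nabla D^c(G)=X-G$. A gradient step of size $k$ on (3) is then
$$\mu_i\leftarrow\mathbb E[X\mid I=i],\qquad\Lambda_i\leftarrow\mathbb E[XZ^T\mid I=i],\tag{5}$$
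with expectations taken under an optimal coupling. Set $r=256k^4\rho$ and run two stages.

1. While $W>25r\sqrt d$, add independent $\mathcal N(0,r^2\mathrm{Id})$ noise to each $\mu_i$, and then update the means by (5) at the perturbed point.
2. From then on, update all parameters by (5), without noise or projection.

**Theorem 3.** *Assume Condition 2 and $\Delta\ge Ck^{9/2}\sqrt d\,\rho$ for a sufficiently large absolute constant $C$. Start at any point of $\Theta(\sigma,\rho)$, and let $W_0$ be its value of $W$. Stage 1 ends within $t$ iterations with probability at least $1-2^{-t}W_0/\rho$. After $t$ iterations of Stage 2 we have $W\le2^{-t}\Delta$, and the means and covariances converge to the true ones.*

*Proof.* See Appendix A.5. ∎

## 6 The Unconstrained Gaussian Generator

Without the bound on $\operatorname{tr}\Sigma_i$, one branch can stretch across several distant modes, and shrinking that branch alone increases the loss. We show that such configurations never form deep traps.

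**Theorem 4.** *Let $X$ be any uniform $k$-component GMM with $\operatorname{tr}\Sigma_j^*\le\rho^2$ for all $j$. For every $\theta$, with arbitrary matrices $\Lambda_i$, and every $\epsilon>0$, there is a continuous path from $\theta$ to a global minimizer along which*
$$W\le W(\theta)+2\rho+\epsilon.$$

*Proof.* See Appendix A.6. ∎

The proof shows more when the modes are distinct points. In that case any positive weight decay on the $\Lambda_i$, however small, leaves no spurious local minimum.

## 7 Limitations

Our results concern the population objective with an optimal discriminator. They do not address the cost of computing that discriminator, finite samples, or simultaneous gradient descent ascent. Condition 1 does not cover ReLU branches. The correct factor in Theorem 1(a) lies between $\sqrt{k/\log k}$ and $k^2$, and we have not determined it. We also do not know whether the unconstrained Gaussian generator has shallow spurious minima at large separation.

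## Appendix A: Proofs

### A.1 Proof of Lemma 1

We use three standard facts.

- **(F1)** Smooth compactly supported maps are dense in the Gaussian Sobolev space $H^2$ [25].
- **(F2)** Every Lipschitz function $u$ satisfies $\mathbb E|u(Z)-\mathbb Eu(Z)|\le\sqrt{\pi/2}\;\mathbb E|\nabla u(Z)|$ [24].
- **(F3)** Let $\alpha,\beta$ be probability measures on Polish spaces, let $\mathsf c$ be a bounded continuous cost, and let $\tau>0$. The minimizer of $\mathbb E_\Pi\mathsf c+\tau\mathrm{KL}(\Pi\,\|\,\alpha\otimes\beta)$ over couplings has density $\exp((\varphi(\omega)+\psi(\omega')-\mathsf c)/\tau)$, with $\varphi,\psi$ bounded. As $\tau\to0$, the minimum value tends to the unregularized transport cost [23].

Let $\mu^\circ$ be the local minimizer and $W$ its value. For any optimal coupling, the function $\mu\mapsto\|\mu_I+g_I-X\|^2$ bounds the squared objective from above, with equality at $\mu^\circ$. Hence $\mu^\circ$ minimizes this function, and $\mathbb E[X\mid I]=\mu^\circ_I$.

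**Step 1: regularization.** Choose a closed ball $\mathcal B$ around $\mu^\circ$ on which $\mu^\circ$ is a minimizer. By (F1), we can approximate $g_i,h_j$ in $L^2$ by smooth mean-zero maps that are constant outside a compact set. After multiplication by factors tending to one, these maps have spread at most $\rho$.

Let $F_n(\mu)$ be the entropic value in (F3) for the cost $\frac12|G-X|^2$, with the $n$-th approximations and a parameter $\tau_n$. Each function $F_n(\mu)-\frac12\|\mu\|^2$ is concave, and pointwise convergence of finite concave functions is locally uniform. We may therefore choose $\tau_n\to0$ so that $F_n$ converges to the objective (3) uniformly on $\mathcal B$.

Let $\mu^n$ minimize $F_n(\mu)+\frac12\|\mu-\mu^\circ\|^2$ on $\mathcal B$. Then $\mu^n\to\mu^\circ$, so $\mu^n$ is an interior point for large $n$. Let $\Pi_n$ be the entropic coupling at $\mu^n$, and let $W_n$ be the value of $\|G-X\|$ in the $n$-th model under $\Pi_n$. Since $\frac12W_n^2\le F_n(\mu^n)$, we have $\limsup W_n\le W$.

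The $\Pi_n$ have fixed marginals, so a subsequence converges weakly to a coupling $\Pi$. By lower semicontinuity and the $L^2$ convergence of the approximations, $\Pi$ is optimal for the original problem. In Steps 2 and 3 we work in the $n$-th model under $\Pi_n$, and write $\tau=\tau_n$.

**Step 2: the second-order condition.** Fix an array $\delta$ and put $S=\langle\delta_I,X\rangle$. The density of $\Pi_n$ is bounded below by a positive constant. The map
$$v\mapsto\mathbb E\big[S-\mathbb E[S-v\mid\omega]\ \big|\ \omega'\big]$$
is therefore a strict contraction, in the oscillation norm, on bounded mean-zero functions of $\omega'$. Let $v$ be its fixed point, and set
$$u=\mathbb E[S-v\mid\omega],\qquad R=S-u-v.$$
Then $R$ is bounded and $\mathbb E[R\mid\omega]=\mathbb E[R\mid\omega']=0$. Thus $(1+tR/\tau)\Pi_n$ is a coupling for small $|t|$.

Evaluate the entropic cost plus $\frac12\|\mu-\mu^\circ\|^2$ at this coupling and at $\mu=\mu^n+t\delta$. The result has a local minimum at $t=0$. In its expansion, the coefficient of $t^2$ receives $\frac12\|\delta\|^2-\mathbb E[RS]/\tau$ from the transport cost, $\mathbb ER^2/(2\tau)$ from the entropy, and $\frac12\|\delta\|^2$ from the penalty. Their sum is nonnegative and $\mathbb E[RS]=\mathbb ER^2$, so
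$$\mathbb ER^2\le2\tau\|\delta\|^2.\tag{6}$$

**Step 3: $u$ and $v$ depend mainly on the labels.** Put $\bar X=\mathbb E[X\mid\omega]$. By (F3), the conditional law of $\omega'$ given $\omega$ is an exponential family with statistic $X$ and parameter $G/\tau$. Differentiating in $z$ gives
$$\nabla_zu=\frac1\tau\,\mathbb E\big[R\,(\nabla g_I)^T(X-\bar X)\mid\omega\big],\qquad\nabla_z\bar X=\frac1\tau\operatorname{Cov}(X\mid\omega)\,\nabla g_I.$$
The second identity, Gaussian integration by parts and $\mathbb E[Lg_I\mid I]=0$ yield
$$\frac1\tau\,\mathbb E\big|(\nabla g_I)^T(X-\bar X)\big|^2=\mathbb E\langle\nabla g_I,\nabla_z\bar X\rangle_F=\mathbb E\langle Lg_I,X-\mu^n_I\rangle\le\rho(W_n+\rho),$$
where the last step uses (2). Write $q_n=\sqrt{\rho(W_n+\rho)}$, and note that $q_n\ge\rho$. By the first identity, Cauchy–Schwarz and (6),
$$\mathbb E|\nabla_zu|\le\sqrt2\,q_n\|\delta\|.$$

The same computation applies to $v=\mathbb E[S-u\mid\omega']$, with the roles of $G$ and $X$ exchanged. Since $S$ itself depends on $z'$, there is one extra term, $(\nabla h_J)^T\mathbb E[\delta_I\mid\omega']$. Its expected norm is at most $\rho\|\delta\|$ by (2). Hence
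$$\mathbb E|\nabla_{z'}v|\le(\sqrt2+1)\,q_n\|\delta\|.$$

Let $a_I=\mathbb E[u\mid I]$ and $b_J=\mathbb E[v\mid J]$. We have
$$\langle\delta_I,\nu_J\rangle-a_I-b_J=R+(u-a_I)+(v-b_J)-\langle\delta_I,h_J\rangle.$$
Apply (F2) to $u$ and $v$, one label at a time. Since $\sqrt{\pi/2}\,(2\sqrt2+1)+1<6$, we obtain
$$\mathbb E_{\Pi_n}\big|\langle\delta_I,\nu_J\rangle-a_I-b_J\big|\le\big(6q_n+\sqrt{2\tau_n}\big)\|\delta\|.\tag{7}$$

**Step 4: the limit.** Let $f$ be as in the lemma for the coupling $\Pi$, and take $\delta_I=\mathbb E_\Pi[f\nu_J\mid I]$. The label probabilities converge, so $\Pi(I=i,J=j)\le(1+o(1))\,\Pi_n(I=i,J=j)$ for all $i,j$. Because $f$ is centered given either label,
$$\|\delta\|^2=\mathbb E_\Pi\big[f\cdot(\langle\delta_I,\nu_J\rangle-a_I-b_J)\big]\le(1+o(1))\big(6q_n+\sqrt{2\tau_n}\big)\|\delta\|.$$
Letting $n\to\infty$ proves the lemma. ∎

### A.2 Proof of Theorem 1

Use the coupling of Lemma 1 and put $m_i=\mathbb E[\nu_J\mid I=i]$. Since $\mu_I-m_I=\mathbb E[h_J\mid I]$, we have $\|\mu-m\|\le\rho$.

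**(a)** We may assume $W\ge3\rho$. The matrix $P_{ij}=\Pr(J=j\mid I=i)$ is doubly stochastic. By the theorems of Birkhoff and Carathéodory, $P=\sum_\ell\lambda_\ell P^{\pi_\ell}$ is a convex combination of at most $k^2$ permutation matrices. In particular, $\sum_\ell\lambda_\ell^2\ge k^{-2}$.

For signs $\varepsilon_\ell\in\{\pm1\}$, define
$$\Phi=\tfrac12\sum_\ell\varepsilon_\ell\lambda_\ell\,(P^{\pi_\ell}-P).$$
This matrix has zero row and column sums, and $|\Phi_{ij}|\le P_{ij}$. So $f(i,j)=\Phi_{ij}/P_{ij}$, with $0/0=0$, is admissible in Lemma 1. It satisfies
$$\mathbb E[f\nu_J\mid I=i]=\tfrac12\sum_\ell\varepsilon_\ell\lambda_\ell\,(\nu_{\pi_\ell(i)}-m_i).$$

By (4), every permutation $\pi$ has $\|\nu_\pi-m\|\ge W-3\rho$. Averaging over independent uniform signs shows that some choice of signs gives
$$\big\|\mathbb E[f\nu_J\mid I]\big\|^2\ge\tfrac14\sum_\ell\lambda_\ell^2\,\|\nu_{\pi_\ell}-m\|^2\ge\frac{(W-3\rho)^2}{4k^2}.$$
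Lemma 1 now gives $(W-3\rho)^2\le144k^2\rho(W+\rho)$. Since $(W-3\rho)^2\ge(W+\rho)(W-7\rho)$, we conclude that $W\le(144k^2+7)\rho$.

**(b)** Again write $P_{ij}=\Pr(J=j\mid I=i)$, and put $\zeta_i=\sum_jP_{ij}|\nu_j-m_i|\le\bar\Delta$. For each $i$ and signs $\varepsilon_j$, the numbers
$$f_{ij}=\tfrac12\Big(\varepsilon_j-\sum_lP_{il}\varepsilon_l\Big)$$
lie in $[-1,1]$ and satisfy $\sum_jP_{ij}f_{ij}=0$. By averaging, we can choose the signs, separately for each $i$, so that
$$\Big|\sum_jP_{ij}f_{ij}\nu_j\Big|^2\ge\tfrac14\sum_jP_{ij}^2|\nu_j-m_i|^2\ge\frac{\zeta_i^2}{4k}.$$

Let $x$ be a vertex of the nonempty polytope
$$\Big\{x\in[-1,1]^N:\ \sum_ix_iP_{ij}f_{ij}=0\ \text{ for }j=1,\dots,k\Big\}.$$
All but at most $k$ coordinates of $x$ equal $\pm1$. The function $f(i,j)=x_if_{ij}$ is admissible in Lemma 1, and therefore
$$\mathbb E\zeta_I\le12\sqrt{k\rho(W+\rho)}+k\bar\Delta/N.$$

The decomposition $G-X=g_I+(\mu_I-m_I)+(m_I-\nu_J)-h_J$ gives both $W\le\bar\Delta+3\rho$ and $W_1\le\mathbb E\zeta_I+3\rho$. The claim follows, since $3\rho\le2\sqrt{k\rho(\bar\Delta+4\rho)}$. ∎

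### A.3 Proof of Proposition 1

**(a)** Let $X$ be uniform on $\{\pm a\}$ and let $g_1(z)=g_2(z)=\rho\operatorname{sign}(z)$. If $|\mu_1|,|\mu_2|<\rho$, the monotone coupling sends each $\mu_i+\rho$ to $a$ and each $\mu_i-\rho$ to $-a$. Thus $W^2=\|\mu\|^2+(a-\rho)^2$ near $\mu=0$, and $a$ may be arbitrarily large.

**(b)** Take $d=k$, $h_j=0$ and $g_i(z)=sz$, where $s=\rho/\sqrt k$. Let $\nu_j=ae_j$ with $a=s(k-1)/(2\sqrt{\log k})$, and let $\bar\nu$ be the average of the $\nu_j$.

The gradient of the convex function $\varphi(x)=a\max_jx_j$ maps $\mathcal N(\bar\nu,s^2\mathrm{Id})$ to the law of $X$. By duality,
$$\tfrac12W^2\ge\frac1k\sum_iU(\mu_i)+\text{const},\qquad U(m)=\tfrac12|m|^2-\mathbb E\varphi(m+sZ),$$
with equality when every $\mu_i$ equals $\bar\nu$.

We have $\nabla U(\bar\nu)=0$ and $\nabla^2U(\bar\nu)=\mathrm{Id}-(a/s)M$, where $M=\mathbb E[e_{\arg\max_jZ_j}Z^T]$. The matrix $M$ commutes with permutations, annihilates the all-ones vector, and has trace $\mathbb E\max_jZ_j\le\sqrt{2\log k}$. Its eigenvalues are therefore at most $\sqrt{2\log k}/(k-1)$, so $\nabla^2U(\bar\nu)\succ0$. The collapsed point is thus a strict local minimizer. Its value satisfies $W\ge\|X-\bar\nu\|-\rho=a\sqrt{1-1/k}-\rho$. ∎

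### A.4 Proof of Theorem 2

We first compare the optimal coupling with the coupling that matches the components one by one. Let $A_i\succ0$ solve $A_i\Sigma_iA_i=\Sigma_i^*$, and put
$$b_i=\nu_i-\mu_i,\qquad B_i=A_i-\mathrm{Id},\qquad X^\circ=\nu_I+A_I(G-\mu_I),\qquad w=\|X^\circ-G\|.$$
Then $X^\circ$ has the law of $X$, and given $I=i$ the pair $(G,X^\circ)$ is the optimal coupling of the two $i$-th components. Moreover,
$$w^2=\frac1k\sum_i\big(|b_i|^2+\|B_i\Lambda_i\|_F^2\big).\tag{8}$$

**Lemma 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that all $\Sigma_i$ and $\Sigma_j^*$ have eigenvalues at least $\sigma^2$ and trace at most $\rho^2$. If $\Delta\ge C_0\rho\sqrt{\log(2k\kappa)}$ and $\max_i|b_i|\le c_0\Delta$, then every optimal coupling satisfies*
$$\|X-X^\circ\|\le\frac{\sigma}{4\sqrt k\,\Delta}\;w.$$

*Proof.* It suffices to prove
$$\|X-X^\circ\|^2\le Ck\kappa\,(\Delta/\sigma)^2e^{-c\Delta^2/\rho^2}\,w^2,\tag{9}$$
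because $k^2\kappa^5(\Delta/\rho)^4e^{-c\Delta^2/\rho^2}$ is as small as we wish when $C_0$ is large. We will use that a centered Gaussian vector $U$ with $\|U\|\le\rho$ satisfies $\Pr(|U|>t)\le2e^{-t^2/(4\rho^2)}$. We will also use $\|A_i\|_{\rm op}\le\kappa$, which follows from $\sigma^2A_i^2\preceq\Sigma_i^*$.

*Case 1: $\|B_i\|_{\rm op}\le c_0$ for all $i$.* Put $\beta=\max_i(\|B_i\|_{\rm op}+|b_i|/\Delta)$. Then $\beta\le2c_0$, and (8) gives $\beta\le2\sqrt k\,w/\sigma$. Fix a smooth radial cutoff $\chi$ that equals $1$ for $|x|\le1/8$ and $0$ for $|x|\ge1/4$. Define
$$\varphi(x)=\tfrac12|x|^2+\sum_i\chi\Big(\frac{x-\mu_i}{\Delta}\Big)\Big[\langle b_i,x-\mu_i\rangle+\tfrac12\langle x-\mu_i,B_i(x-\mu_i)\rangle\Big].$$
For small $c_0$ the summands have disjoint supports, and
$$|\nabla\varphi(x)-x|\le C\beta\Delta,\qquad\|\nabla^2\varphi(x)-\mathrm{Id}\|_{\rm op}\le C\beta\le\tfrac12.$$
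If $|G-\mu_I|\le\Delta/8$, then $\nabla\varphi(G)=X^\circ$. Otherwise $|\nabla\varphi(G)-X^\circ|\le C\beta|G-\mu_I|$. The tail bound gives
$$\|X^\circ-\nabla\varphi(G)\|^2\le C\beta^2\Delta^2e^{-c\Delta^2/\rho^2}.$$

The Hessian of the conjugate $\varphi^*$ has eigenvalues in $[2/3,2]$. Hence the gap $\Gamma(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle$ satisfies
$$\tfrac13|y-\nabla\varphi(x)|^2\le\Gamma(x,y)\le|y-\nabla\varphi(x)|^2.$$
An optimal coupling maximizes $\mathbb E\langle G,X\rangle$, so $\mathbb E\Gamma(G,X)\le\mathbb E\Gamma(G,X^\circ)$. It follows that $\|X-X^\circ\|\le(1+\sqrt3)\|X^\circ-\nabla\varphi(G)\|$, which proves (9).

*Case 2: $\|B_i\|_{\rm op}>c_0$ for some $i$.* Now (8) gives $w\ge c_0\sigma/\sqrt k$. Put $x=G-\mu_I$ and $y=X-\nu_J$, and define
$$p=\tfrac12\langle x,x-A_Ix\rangle-\langle b_I,x\rangle,\qquad q=\tfrac12\langle y,y-A_J^{-1}y\rangle+\langle b_J,y\rangle+\tfrac12|b_J|^2,$$
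$$\Xi=\tfrac12|G-X|^2-p-q.$$
On the event $I=J$, expanding the squares gives
$$\Xi=\tfrac12\langle X-X^\circ,A_I^{-1}(X-X^\circ)\rangle\ge\frac{|X-X^\circ|^2}{2\kappa}.$$
The number $\mathbb E[p+q]$ does not depend on the coupling. It equals $w^2/2$, as one sees by taking $J=I$ and $X=X^\circ$. Under an optimal coupling, therefore, $\mathbb E\Xi=(W^2-w^2)/2\le0$.

Let $M=|x|+|A_Ix|+|y|+|A_J^{-1}y|$ and $M'=M+c_0\Delta$. Then $|p|+|q|\le\frac12M'^2$ and $|G-X^\circ|\le M'$. Consequently,
$$\Xi\ge\tfrac14|X-X^\circ|^2-M'^2.$$
On the event $I\ne J$ we also have $|X-X^\circ|\ge\Delta-M$. If in addition $M\le c_0\Delta$ and $c_0\le1/10$, then $M'^2\le\frac18|X-X^\circ|^2$. If instead $M>c_0\Delta$, then $M'\le2M$. In every case,
$$\Xi\ge\frac{|X-X^\circ|^2}{8\kappa}-4M^2\,\mathbf 1\{M>c_0\Delta\}.$$

Given its own label, each of the four terms of $M$ is the norm of a centered Gaussian vector with second moment at most $\rho^2$. Taking expectations and using the tail bound gives $\|X-X^\circ\|^2\le C\kappa\Delta^2e^{-c\Delta^2/\rho^2}$. Together with the lower bound on $w$, this proves (9). ∎

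Now let $\theta$ be a local minimizer on $\Theta(\sigma,\rho)$. The means are unconstrained, so Theorem 1(a) applies. By (4), after relabeling,
$$\max_i|b_i|\le\sqrt k\,(W+2\rho)\le153\,k^{5/2}\rho\le c_0\Delta.$$
Thus Lemma 2 applies. Suppose that $w>0$, and consider the feasible curve
$$\mu_i(t)=\mu_i+tb_i,\qquad\Sigma_i(t)=(1-t)\Sigma_i+t\Sigma_i^*,\qquad0\le t\le1.$$
Realize it by $\Lambda_i(t)=A_i(t)\Lambda_i$, where $A_i(t)\succ0$ solves $A_i(t)\Sigma_iA_i(t)=\Sigma_i(t)$. The symmetric matrix $S_i=A_i'(0)$ satisfies $S_i\Sigma_i+\Sigma_iS_i=\Sigma_i^*-\Sigma_i$. The initial velocity of the generator output is $V=b_I+S_I\Lambda_IZ$.

Since $A_i$ and $B_i$ commute,
$$2\operatorname{tr}(B_i\Sigma_iS_i)=\operatorname{tr}\big(B_i(\Sigma_i^*-\Sigma_i)\big)=\operatorname{tr}\big(B_i(A_i+\mathrm{Id})B_i\Sigma_i\big)\ge\|B_i\Lambda_i\|_F^2.$$
Hence $\mathbb E\langle X^\circ-G,V\rangle\ge w^2/2$.

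Next, $\Sigma_i^*-\Sigma_i=(A_i\Lambda_i)(A_i\Lambda_i)^T-\Lambda_i\Lambda_i^T$ has Frobenius norm at most $2\rho\|B_i\Lambda_i\|_F$. Also $\|S_i\|_F\le\|S_i\Lambda_i\|_F/\sigma$. Therefore
$$\|S_i\Lambda_i\|_F^2=\tfrac12\operatorname{tr}\big(S_i(\Sigma_i^*-\Sigma_i)\big)\le\kappa\,\|S_i\Lambda_i\|_F\,\|B_i\Lambda_i\|_F,$$
and so $\|V\|\le\kappa w$.

Hold an optimal coupling at $\theta$ fixed. Along the curve, $\frac12\|G-X\|^2$ bounds the objective from above, with equality at $t=0$. Its derivative there is
$$\mathbb E\langle G-X,V\rangle\le-\frac{w^2}2+\kappa w\,\|X-X^\circ\|\le-\frac{w^2}4<0.$$
This contradicts local minimality. Hence $w=0$, which means that $\mu_i=\nu_i$ and $\Sigma_i=\Sigma_i^*$ for all $i$. ∎

### A.5 Proof of Theorem 3

**Stage 1.** Consider one iteration from $\mu$. Let $\tilde\mu$ be the perturbed means and $\mu^+$ the updated means, and put $\tilde a=\operatorname{dist}(\tilde\mu)$. Then $\tilde a\le\operatorname{dist}(\mu)+\|\tilde\mu-\mu\|$, and the last term has expectation at most $r\sqrt d$. By (4) and Jensen's inequality, $\|\mu^+-\tilde\mu\|\le\tilde a+2\rho$. So we always have
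$$\operatorname{dist}(\mu^+)\le2\tilde a+2\rho.\tag{10}$$

Let $Q_{ij}$ be the maximum of $\sum_l\langle\tilde\mu_l,\nu_{\pi(l)}\rangle$ over permutations with $\pi(i)=j$. For $j\ne j'$, the difference $Q_{ij}-Q_{ij'}$ equals $\langle\tilde\mu_i,\nu_j-\nu_{j'}\rangle$ plus a term independent of $\tilde\mu_i$. Bounding the Gaussian density gives
$$\Pr\big(|Q_{ij}-Q_{ij'}|<32k\rho\,|\nu_j-\nu_{j'}|\big)\le\frac{32k\rho}{r}=\frac1{8k^3}.$$
With probability at least $7/8$, none of these events occurs.

In that case, let $\pi_*$ attain $\tilde a$. For every $\pi$ and $i$,
$$\|\tilde\mu-\nu_\pi\|^2-\tilde a^2\ge\frac2k\big(Q_{i\pi_*(i)}-Q_{i\pi(i)}\big)\ge64\rho\,|\nu_{\pi(i)}-\nu_{\pi_*(i)}|.$$
The left side is therefore at least $64\rho\|\nu_\pi-\nu_{\pi_*}\|$. Average this inequality over a Birkhoff decomposition of the label matrix of the optimal coupling at $\tilde\mu$. Under that coupling, (4) gives $\|\tilde\mu_I-\nu_J\|\le\tilde a+4\rho$. Hence
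$$\big\|\mathbb E[\nu_J\mid I]-\nu_{\pi_*(I)}\big\|\le\frac{(\tilde a+4\rho)^2-\tilde a^2}{64\rho}=\frac{\tilde a+2\rho}8,$$
and so $\operatorname{dist}(\mu^+)\le\tilde a/8+2\rho$.

Combining this with (10) and taking expectations over the noise gives
$$\mathbb E\operatorname{dist}(\mu^+)\le\tfrac38\operatorname{dist}(\mu)+3r\sqrt d.$$
While Stage 1 is running, (4) gives $\operatorname{dist}(\mu)>24r\sqrt d$, so the right side is at most $\frac12\operatorname{dist}(\mu)$. By induction and Markov's inequality, Stage 1 is still running after $t$ iterations with probability at most $2^{-t}(W_0+2\rho)/(24r\sqrt d)$. If Stage 1 runs at all, this is at most $2^{-t}W_0/\rho$.

**Stage 2.** When Stage 1 ends, we can relabel so that $\max_i|b_i|\le26r\sqrt{kd}\le c_0\Delta$. Then $w\le c_0\Delta+2\rho\le\Delta$. We show by induction that the iterates stay in $\Theta(\sigma/2,2\rho)$, with $\max_i|b_i|\le c_0\Delta$ and $w\le\Delta$.

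Condition 2 allows us to apply Lemma 2 with the parameters $(\sigma/2,2\rho)$. By (5),
$$\mu_i^+-\nu_i=\mathbb E[X-X^\circ\mid I=i],\qquad\Lambda_i^+-A_i\Lambda_i=\mathbb E[(X-X^\circ)Z^T\mid I=i].$$
Bessel's inequality gives
$$\frac1k\sum_i\Big(|\mu_i^+-\nu_i|^2+\|\Lambda_i^+-A_i\Lambda_i\|_F^2\Big)\le\|X-X^\circ\|^2\le\frac{\sigma^2w^2}{64k\Delta^2}.\tag{11}$$
Each norm on the left is therefore at most $\sigma/8$. The matrix $A_i\Lambda_i$ is a factor of $\Sigma_i^*$, so its singular values are at least $\sigma$ and its Frobenius norm is at most $\rho$. The new iterate thus lies in $\Theta(\sigma/2,2\rho)$ and satisfies the bound on the $b_i$.

The left side of (11) is the cost of a componentwise coupling of the new iterate with the data. It is therefore at least $(w^+)^2$, which gives $w^+\le w/2$. This completes the induction, and $W\le w$ finishes the proof. ∎

### A.6 Proof of Theorem 4

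**Lemma 3.** *Let $\nu_1,\dots,\nu_k$ be distinct, and let $W_\nu(\theta)$ be the Wasserstein distance between $G$ and the uniform law on these points. For every $\lambda>0$, every local minimizer of*
$$H(\theta)=W_\nu(\theta)^2+\frac\lambda k\sum_i\|\Lambda_i\|_F^2$$
*has all $\Lambda_i=0$ and $\mu=\nu_\pi$ for some permutation $\pi$.*

*Proof.* Fix an optimal coupling at a local minimizer. Write $P_i(j\mid z)=\Pr(J=j\mid I=i,Z=z)$, and let $P_{ij}=\mathbb EP_i(j\mid Z)$ be the doubly stochastic label matrix. Let $\mathcal S$ be the set of its rows that have at least two nonzero entries, and suppose that $\mathcal S$ is nonempty. Every other row fills one column entirely, so the rows in $\mathcal S$ are supported on $|\mathcal S|$ columns.

For each $i\in\mathcal S$, we perturb branch $i$ and its assignment by a small real parameter $t$, with two effects:

- Its row becomes $P_i+td_i+O(t^3)$, where $d_i$ has sum zero and is supported within the support of $P_i$.
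- Its transport cost plus its penalty changes by $t\ell_i-t^2\gamma_i+O(t^3)$, where $\gamma_i>0$.

Suppose first that $\Lambda_i\ne0$, and take a unit vector $e$ with $\Lambda_ie\ne0$. Feed a vector with law $\mathcal N(te,\mathrm{Id}-t^2ee^T)$ into the same affine map and the same kernel $P_i(\cdot\mid z)$. The resulting branch has parameters
$$\mu_i+t\Lambda_ie,\qquad\Lambda_i(\mathrm{Id}-t^2ee^T)^{1/2}.$$
The density of the new input with respect to $\mathcal N(0,\mathrm{Id})$ is $1+t\langle e,z\rangle+O(t^3)$ in $L^2$, because the second-order effects of the shift and of the reduced variance cancel. The row and the transport cost are therefore affine in $t$ up to $O(t^3)$. The penalty decreases by $\lambda t^2|\Lambda_ie|^2$.

Suppose next that $\Lambda_i=0$, and choose $j\ne j'$ in the support of $P_i$. Move mass $t$ from $j'$ to $j$, and shift $\mu_i$ by $t(\nu_j-\nu_{j'})$. The cost is a quadratic polynomial in $t$ with leading coefficient $-|\nu_j-\nu_{j'}|^2$.

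The $|\mathcal S|$ vectors $d_i$ lie in a space of dimension $|\mathcal S|-1$. Thus $\sum_ix_id_i=0$ for some $x\ne0$. Replacing $x$ by $-x$ if necessary, we may assume $\sum_ix_i\ell_i\le0$. Perturb each branch $i\in\mathcal S$ with parameter $tx_i$, where $t>0$.

The law of $J$ is now uniform up to $O(t^3)$. We make it exactly uniform by redrawing $J$ from a suitable law on an independent event of probability $O(t^3)$, which costs $O(t^3)$. Altogether $H$ changes by at most
$$-\frac{t^2}k\sum_{i\in\mathcal S}\gamma_ix_i^2+O(t^3).$$
This is negative for small $t$, a contradiction.

Hence $\mathcal S$ is empty and $J=\pi(I)$ for a permutation $\pi$. The function
$$\frac1k\sum_i\big(|\mu_i-\nu_{\pi(i)}|^2+(1+\lambda)\|\Lambda_i\|_F^2\big)$$
bounds $H$ from above and agrees with it at the local minimizer. It must therefore be minimized there. ∎

To prove the theorem, fix $\eta>0$ and choose distinct points $\nu'_j$ within distance $\eta$ of the true means. The triangle inequality gives $|W-W_{\nu'}|\le\rho+\eta$ at every parameter.

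Define $H$ using the points $\nu'_j$, with $\lambda>0$ so small that $\theta$ belongs to the open set
$$\big\{H<(W_{\nu'}(\theta)+\eta)^2\big\}.$$
Let $\mathcal U$ be the connected component of this set that contains $\theta$. It is bounded, because $H$ is coercive, and it is path-connected. On its boundary, $H$ equals $(W_{\nu'}(\theta)+\eta)^2$. The minimum of $H$ on the closure of $\mathcal U$ is therefore attained in $\mathcal U$, and Lemma 3 identifies the minimizer as $(\nu'_\pi,0)$ for some $\pi$.

Join $\theta$ to this point inside $\mathcal U$. Along the way,
$$W\le W_{\nu'}(\theta)+\rho+2\eta\le W(\theta)+2\rho+3\eta.$$
Then move linearly from $(\nu'_\pi,0)$ to $\big(\nu_{\pi(i)},(\Sigma^*_{\pi(i)})^{1/2}\big)_{i\le k}$. On this segment the componentwise coupling gives $W\le\rho+\eta$, and at its endpoint $W=0$. Taking $\eta=\epsilon/3$ completes the proof. ∎
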